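Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Fredholm Alternative for Systems of General Variational Inequalities with Repeated Operators in Euclidean Spaces

We consider square systems built from metric projections and nonlinear operators, in which an operator or a constraint set may occur several times. Each operator satisfies a strict Lipschitz-type bound, possibly together with strict monotonicity or cocoercivity bounds. The system is assumed to be uniquely solvable when the operators are suitable multiples of the identity. We prove that it is solvable for all data in all finite dimensions if and only if its homogeneous version never has a nonzero solution. Thus a priori bounds, which are classically sufficient for existence, are also necessary. When each operator is subject to a single bound, the criterion is semidefinite and decidable. We apply it to cyclic systems of general variational inequalities and find the exact solvability range of a three-step system with equal constants.

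## 1. Introduction

Variational inequalities go back to Stampacchia [1] and are a standard language for equilibrium problems. Pang [2] showed that traffic, spatial price and Nash equilibria lead to systems of such inequalities in finite dimensions. Noor [3] introduced general variational inequalities, in which the constraint is imposed through a second operator. Cyclic systems were studied by Verma [4] and Chang et al. [5]. Inchan and Petrot [6] combined these directions. They assume that their system has a solution, and they approximate it under conditions on the constants that make a return map contractive. This leaves a more basic question: for which constants must a solution exist?

The operators in these systems are not independent. In [6], each auxiliary operator is evaluated at two unknown points, and one projection is used three times. In finite dimensions this repetition can be exploited to obtain a priori bounds beyond the range of the contraction principle. Degree theory then gives existence [7, 8]. The issue is whether there are further existence theorems that this method misses.

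Converses are known in other settings. Aganagic and Cottle [9] proved that a linear complementarity problem with a $P_0$-matrix is solvable for every right-hand side exactly when the homogeneous problem has only the zero solution. Megretski and Treil [10] and Shamma [11] proved that quadratic tests are exact for robust stability under independent perturbations. For repeated nonlinearities, D'Amato et al. [12] gave sufficient stability tests. Kharitenko and Scherer [13] showed that the Zames–Falb stability test becomes exact when all dimensions are admitted. We know of no earlier converse for the existence of solutions with repeated nonlinear operators.

In this paper we prove such a converse for square systems with strict constants, under the hypothesis (H) below. From one nonzero homogeneous solution we construct finite-dimensional data for which the system has no solution at all. In general these data can be neither affine nor one-dimensional (Example 3.3).

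## 2. Preliminaries

Throughout, $H,E,X$ denote Euclidean spaces, that is, finite-dimensional real Hilbert spaces. For a nonempty closed convex set $C$, the projection $P_C$ is characterized by

$$p=P_Cx\iff p\in C\ \text{ and }\ \langle x-p,w-p\rangle\le0\quad\forall w\in C.\tag{2.1}$$

*Definition 2.1.* A *class* is given by finitely many real triples $(\alpha_0,\alpha_1,\alpha_2)$ with $\alpha_2\ge0$, at least one having $\alpha_2>0$. A mapping $T:H\to H$ has *margin* $\mu$ if, for each triple and all $x,y\in H$,

$$\alpha_0\|x-y\|^2+\alpha_1\langle x-y,Tx-Ty\rangle-\alpha_2\|Tx-Ty\|^2\ge\mu\|x-y\|^2.\tag{2.2}$$

It is *admissible* if it has a positive margin.

For example, the mappings with strong monotonicity constant greater than $\nu$ and Lipschitz constant less than $\kappa$ form a class.

Let $A,B$ be real $n\times n$ matrices. Assign to each index $j$ either an operator symbol, which carries a class, or a set symbol. Different indices may have the same symbol. *Data* consist of a space $H$, an admissible mapping for each operator symbol, and a nonempty closed convex set for each set symbol. Let $\Theta_j$ be the mapping, or the projection onto the set, assigned to $j$. Given $b\in H^n$, the problem is to find $x\in H^n$ such that

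$$F(x):=Ax+B(\Theta_1x_1,\dots,\Theta_nx_n)=b.\tag{2.3}$$

The data are *homogeneous* if every operator vanishes at $0$ and every set is a cone. We use the following hypothesis.

**(H)** Each operator symbol has an admissible multiple $tI$ of the identity such that, with these operators, (2.3) has exactly one solution for every space, all sets and all $b$.

We write $F_0$ for $F$ with these scalar operators.

A square system formed by linear combinations and compositions takes the form (2.3) when the argument of each mapping is made an unknown. We note three special cases.

(i) For $r_i>0$ and indices taken modulo $k\ge2$, consider

$$g_i(x_i)=P_C\big[g_i(x_{i+1})-r_iT_ix_{i+1}\big],\qquad i=1,\dots,k.\tag{2.4}$$

By (2.1), this is a system of general variational inequalities. For $k=3$ it is the system of [6]. By Banach's principle, (H) holds if there are admissible $g_i=s_iI$ and $T_i=t_iI$, with $s_i\neq0$, such that

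$$\prod_i|1-r_it_i/s_i|<1.\tag{2.5}$$

(ii) With $g_i=I$ and $T_i=T$, (2.4) is a system of Verma's type [4].

(iii) If there are no set symbols, (H) says that $A+B\operatorname{diag}(t_j)$ is invertible.

If $tI$ is admissible, then (2.2) for $T$ is an inequality of the same form for $T-tI$. We may therefore center each class so that the zero mapping is admissible.

**Lemma 2.2.** *Fix a class in which the zero mapping has margin $\mu>0$, and let $\mathcal A_\mu$ consist of all mappings with margin $\mu$.*

(a) *$\mathcal A_\mu$ is uniformly Lipschitz. It is closed under convex combinations, direct sums, pointwise limits and dilations $N\mapsto sN(\cdot/s)$, $s>0$.*

(b) *Adding a mapping with Lipschitz constant $\eta\le1$ lowers the margin by $O(\eta)$, uniformly in the dimension.*

(c) *A continuous mapping that is locally Lipschitz away from $0$ belongs to $\mathcal A_\mu$ if and only if its derivative does almost everywhere.*

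(d) *If $N\in\mathcal A_\mu$ and $V$ is linear with $\|V\|\le1$, then $V^*NV\in\mathcal A_\mu$.*

(e) *If $N\in\mathcal A_\mu$, $N0=0$ and $u\ne0$, then some linear $L\in\mathcal A_\mu$ satisfies $Lu=Nu$.*

*Proof.* Parts (a), (b) and (d) follow from (2.2), since $\alpha_2\ge0$ and $\alpha_0\ge\mu$. Part (c) follows by mollification, integration along segments and convexity. For (e), let $L$ be the scalar or scaled rotation on $\operatorname{span}\{u,Nu\}$ that takes $u$ to $Nu$, and let it vanish on the orthogonal complement. □

For $0<\rho\le1$, nonempty sets $\Gamma_k\subset H\setminus\{0\}$ are *$\rho$-separated* if $\|a-a'\|\ge\rho(\|a\|+\|a'\|)$ whenever $a,a'$ belong to different sets.

**Lemma 2.3.** *Given a class, $\mu$ and $\rho$, there is $\varepsilon\in(0,1)$, independent of the dimension, with the following property. Let $N_0,\dots,N_m\in\mathcal A_\mu$ vanish at $0$, let $\Gamma_1,\dots,\Gamma_m$ be $\rho$-separated, and suppose that $\|N_ka-N_0a\|\le\varepsilon\|a\|$ on $\Gamma_k$. Then there are functions $\chi_k\ge0$, with $\sum\chi_k\le1$, such that*

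$$N_0+\sum_k\chi_k(N_k-N_0)\in\mathcal A_{\mu/2},$$

*and $\chi_k(x)=1$ whenever $x\ne0$ and $\operatorname{dist}(x,\Gamma_k)\le\varepsilon\|x\|$.*

*Proof.* Put $s_k(x)=\operatorname{dist}(x,\Gamma_k)/\|x\|$. The sets $\{s_k\le\rho/4\}$ are disjoint. Let $\chi_k$ equal $1$ where $s_k\le\varepsilon$, vanish at $0$ and where $s_k\ge\rho/4$, and be affine in $\log s_k$ in between. Let $\kappa$ bound the Lipschitz constants in the class. In the intermediate region,

$$\|N_kx-N_0x\|\le(2\kappa+2)s_k\|x\|,\qquad\|\nabla\chi_k(x)\|\le\frac{2}{s_k\|x\|\log(\rho/4\varepsilon)}.$$

So the derivative of the glued mapping differs from a convex combination of the $DN_k$ by at most $(4\kappa+4)/\log(\rho/4\varepsilon)$. For small $\varepsilon$, Lemma 2.2 gives the result. □

The next lemma uses the classical example showing that triangular truncation is unbounded; see [15, Chapter 4].

**Lemma 2.4.** *For every $\eta>0$ there are a strictly lower triangular matrix $\Psi$ and a unit vector $\xi$, both with nonnegative entries, such that $\|\Psi\|\le1$, $\|\Psi-\Psi^*\|\le\eta$ and $\|\Psi^2\xi-\xi\|\le\eta$.*

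*Proof.* Let $J$ be the nilpotent lower shift on $\mathbb R^l$, and put $\Psi=(\sum_{k=1}^D1/k)^{-1}\sum_{k=1}^DJ^k/k$. The sums $\sum_{k\le D}k^{-1}\sin k\theta$ are uniformly bounded, so the Toeplitz matrix $\Psi-\Psi^*$ has norm $O(1/\log D)$. For the constant unit vector $\xi$ we have $\|\Psi^2\xi-\xi\|\le\sqrt{2D/l}$. Choose $D$ and then $l$ large. □

## 3. Main Results

We begin with an observation about the main obstacle.

*Remark 3.1.* Repetition can force $F$ to be odd, for instance when an operator enters only through $Tx-T(-x)$. A proper odd mapping is surjective by Borsuk's theorem. An unsolvable instance must then have bounded residual along an unbounded set, so large gain alone cannot produce it. The proof therefore combines amplification with an exact resonance.

**Theorem 3.2.** *Assume* (H). *The following statements are equivalent, where the data range over all Euclidean spaces.*

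(i) *Problem (2.3) has a solution for all data and all $b$.*

(ii) *It has a solution for all data and all $b=-Bc$, where $c\in H^n$ vanishes at the set indices.*

(iii) *For all homogeneous data, $F(x)=0$ implies $x=0$.*

*When these statements hold, every solution set is compact.*

Statement (ii) allows only the addition of a constant to each occurrence of an operator.

*Proof.* Clearly (i) implies (ii). Step 1 shows that (iii) implies (i) and compactness. Steps 2–8 show that (ii) fails if (iii) fails.

**Step 1 (a priori bounds).** Assume (iii), and fix data and $b$. For $\theta\in[0,1]$, define $F_\theta$ by replacing each $T$ with $(1-\theta)tI+\theta T$. Suppose that $F_{\theta_\nu}(x^\nu)=b$ and $s_\nu=\|x^\nu\|\to\infty$.

Pass to a subsequence along which $x^\nu/s_\nu\to x\ne0$. By the Arzelà–Ascoli theorem, we may assume that the operators, rescaled by $T\mapsto T(s_\nu\cdot)/s_\nu$, converge locally uniformly. Their limits are admissible and vanish at $0$.

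We may also assume that $P_Cx_j^\nu/s_\nu\to p_j$ at each set index. Then $p_j$ belongs to the recession cone $C_\infty$. Testing (2.1) with $w_0+s_\nu w$, where $w_0\in C$ and $w\in C_\infty$, gives $p_j=P_{C_\infty}x_j$. Thus $x$ contradicts (iii).

The solutions of $F_\theta(x)=b$ are therefore uniformly bounded. Since $F_0$ is a continuous bijection, its degree at $b$ on a large ball is $\pm1$. Homotopy invariance gives a solution for $F_1=F$.

**Step 2 (reduction).** From now on, suppose that (iii) fails. Call the operator indices $1,\dots,m$ *nodes*, and write $j\sim k$ if they have the same symbol. Center the classes at the scalars in (H). A tuple $N=(N_j)$ of admissible mappings is *shared* if $N_j0=0$ and $N_j=N_k$ for $j\sim k$. Tuples of mappings or scalars act componentwise.

For polyhedral cones, $F_0$ is a continuous, piecewise linear, positively homogeneous bijection, and so is its inverse. Let $G(v)$ consist of the operator components of $F_0^{-1}(-Bv)$, where $v\in H^m$ is extended by zero. We say that $G$ *acts on* $H$. These mappings form a family $\mathcal G$ closed under direct sums. It suffices to find $G\in\mathcal G$, a shared $N$ and $c\in H^m$ for which

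$$u=G(Nu+c)\tag{3.1}$$

has no solution.

Call a solution with $c=0$ a *null solution*. In a counterexample to (iii), replace each cone by the cone generated by the projected points that occur. This does not change those projections, so it gives a null solution. The solution is nonzero because $F_0$ is injective.

Consider the relations $u_j=0$, and $u_j=u_k$ with $j\sim k$. A finite direct sum gives a null solution $u^*=G^*(N^*u^*)$, on a space $H^*$, that satisfies only those relations which hold for every null solution. Call a tuple *compatible* if it satisfies these relations.

If $c$ is compatible, then so is every solution $u$ of (3.1). Indeed, choose Lipschitz mappings $\phi_j:H^*\to H$, depending only on the symbol of $j$, with $\phi_j0=0$ and $\phi_ju_j^*=c_j$. For small $s>0$, the mappings

$$(x,y)\mapsto\big(N_j^*x,\ sN_j(y/s)+s\phi_jx\big)$$

form a shared tuple. For this tuple and $G^*\oplus G$, the pair $(u^*,su)$ is a null solution, hence compatible.

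Taking $N=0$ shows that each $G$ preserves compatibility. We may therefore delete the nodes with $u_j^*=0$, merge the nodes $j\sim k$ with $u_j^*=u_k^*$, and use only compatible $c$.

Next, draw an arrow $k\to j$ if $G_j$ depends on $v_k$ for some $G\in\mathcal G$. Keep only a strongly connected component that no outside arrow enters. Its equations form a closed subsystem, so it suffices to make them unsolvable. Retaining the notation, and putting $v^*=N^*u^*$, we now have two properties.

(N1) $u^*=G^*(v^*)$, all $u_j^*$ are nonzero, and $u_j^*\ne u_k^*$ for distinct $j\sim k$.

(N2) There is a walk of positive length from every node to every node.

For a single node, (N2) follows from $G^*(v^*)\ne G^*(0)$.

By Lemma 2.2(e), there are linear mappings $L_j^*$ with $L_j^*u_j^*=v_j^*$. Fix $\mu>0$ such that $N_j^*$, $L_j^*$ and $0$ have margin $8\mu$.

**Step 3 (an amplifier).** *There is $\rho>0$ with the following property. For all $K\ge1$ and $\eta>0$, there are $G^a\in\mathcal G$ acting on a space $E_a$, a shared $N^a$ with margin $\mu$, and curves $a_j,\sigma_j:[1,\infty)\to E_a$ such that:*

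(A1) *$\sigma_j$ is $\eta$-Lipschitz, and $a(R)$ is the unique solution of $a=G^a(N^aa+\sigma(R))$;*

(A2) *$\|a_j(R)\|=\ell(R)\|u_j^*\|$, with a common $\ell(R)\ge KR$;*

(A3) *the ranges of the $a_j$ belonging to one symbol are $\rho$-separated.*

Choose a Lipschitz $\chi:(0,\infty)\to[0,1]$ with compact support, equal to $1$ at every $\|u_j^*\|$, and with $|s\chi'(s)|$ uniformly small. Choose $\omega>1$ so large that the functions $\chi(\omega^{-i}\cdot)$ have disjoint supports. By Lemma 2.2,

$$N_j^1x=\sum_{i\in\mathbb Z}\chi(\omega^{-i}\|x\|)\,\omega^iN_j^*(\omega^{-i}x)$$

has margin $4\mu$. Moreover, $N_j^1(\omega^iu_j^*)=\omega^iv_j^*$. For distinct $j\sim k$, we have $u_j^*\ne\omega^iu_k^*$ for all $i$. Hence, for some $\rho_0>0$,

$$\|u_j^*-\omega^iu_k^*\|\ge\rho_0(1+\omega^i)\qquad\forall i\in\mathbb Z.\tag{3.2}$$

Let $l\ge8$, $q=\omega^{1/l}$ and $N_j^2=\bigoplus_{i=0}^{l-1}q^iN_j^1(q^{-i}\cdot)$. Let $\varphi$ be the trapezoidal function equal to $1$ on $[1,l-1]$ and to $0$ outside $(0,l)$. With the standard basis $\mathbf e_i$ of $\mathbb R^l$, put

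$$\gamma(R)=\sum_{i\in\mathbb Z}\varphi(i-\log_qR)\,q^i\,\mathbf e_{i\bmod l}.$$

This curve is locally Lipschitz and $\gamma(\omega R)=\omega\gamma(R)$, so it is Lipschitz. Its coordinates lie in $[0,\omega R]$. With at most two exceptions, coordinate $i$ is at least $R$ and belongs to $q^i\omega^{\mathbb Z}$. Consequently $\sqrt{l-2}\,R\le\|\gamma(R)\|\le\sqrt l\,\omega R$, and

$$\|N_j^2(\gamma(R)\otimes u_j^*)-\gamma(R)\otimes v_j^*\|=O(l^{-1/2})\|\gamma(R)\|.$$

For distinct $j\sim k$, (3.2) also gives

$$\|\gamma(R)\otimes u_j^*-\gamma(R')\otimes u_k^*\|\ge\rho_0\sqrt{l-4}\,(R+R').$$

Thus these curves are $\rho$-separated, with $\rho$ independent of $l$. Fix $l$ large. For each symbol, use Lemma 2.3 to glue the mappings $I\otimes L_k^*$ into $N^2$ along these curves. We obtain a shared $N^3$ with margin $2\mu$ such that

$$N_j^3(\gamma(R)\otimes u_j^*)=\gamma(R)\otimes v_j^*\qquad\forall R\ge1.$$

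Take $\Psi,\xi$ from Lemma 2.4 with a small tolerance, and put $\zeta=K\Psi\xi$. Let $N_j^4=\bigoplus_i\zeta_iN_j^3(\cdot/\zeta_i)$, with a zero summand where $\zeta_i=0$. Letting $\Psi$ act on the index $i$, define

$$N_j^a=\Psi N_j^4\Psi,\qquad a_j(R)=K\xi\otimes\gamma(R)\otimes u_j^*,\qquad\sigma_j(R)=K(\xi-\Psi^2\xi)\otimes\gamma(R)\otimes v_j^*.$$

We have $N_j^a=\Psi^*N_j^4\Psi+(\Psi-\Psi^*)N_j^4\Psi$. For small tolerance, $N^a$ therefore has margin $\mu$, and $\sigma_j$ is $\eta$-Lipschitz.

Let $G^a$ be the corresponding direct sum of copies of $G^*$. Since $N_j^aa_j(R)+\sigma_j(R)=K\xi\otimes\gamma(R)\otimes v_j^*$, positive homogeneity shows that $a(R)$ is a solution. It is unique because block $i$ of $N^aa$ depends only on earlier blocks of $a$. Properties (A2) and (A3) follow from those of $\gamma$.

**Step 4 (making $G$ act linearly).** A *piece* of $G\in\mathcal G$ is a linear mapping that agrees with $G$ on a nonempty open set. Let $\mathcal M(G)$ be the convex hull of the finitely many pieces. Integration along a segment gives

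$$G(v)-G(v')\in\mathcal M(G)(v-v').\tag{3.3}$$

*Let $G$ act on $E$ and let $M\in\mathcal M(G)$. There are $G'\in\mathcal G$ acting on a space $E\oplus E'\oplus E''$, tuples $\beta\in(E'\oplus E'')^m$ and $\tau\in(E'')^m$, and $\eta_0>0$ such that, for $v\in E^m$ and $\lambda\in[0,\infty)^m$, the value $(w,z',z)=G'(v,\lambda\beta)$ satisfies:*

(L1) *$w\in\mathcal M(G)v$;*

(L2) *$z=\lambda\tau$ if all $\lambda_j$ are equal;*

(L3) *$w=Mv$ if $\|v_j\|\le\eta_0\lambda_j$ and $\|z_j-\lambda_j\tau_j\|\le\eta_0\lambda_j$ for all $j$.*

Write $M=\sum_ip_iM_i$ as a convex combination of pieces, where $G=M_i$ near $\beta^i$. Take two copies of $G$ for each $i$. Embed $E$ isometrically by $x\mapsto(\sqrt{p_i/2}\,x,-\sqrt{p_i/2}\,x)_i$, and let $E'$ be the orthogonal complement. Then $\beta'=(\beta^i,\beta^i)_i$ lies in $(E')^m$. The $E$-component of the value at $(v,\lambda\beta')$ is

$$w=\sum_i\sqrt{p_i/2}\,\Big[G\big(\lambda\beta^i+\sqrt{p_i/2}\,v\big)-G\big(\lambda\beta^i-\sqrt{p_i/2}\,v\big)\Big].$$

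By (3.3), this gives (L1). There is also $\eta_1>0$ such that $w=Mv$ whenever $\max\lambda_j=1$, $\min\lambda_j\ge1-\eta_1$ and $\max\|v_j\|\le\eta_1$.

Now let $\lambda$ be nonconstant with $\max\lambda_j=1$. By (N2), there is an arrow $k\to j$ with $\lambda_k<1=\lambda_j$. Let $G''$ witness this arrow. If $G_j''(\lambda v)=G_j''(v)$ for all $v$, then $G_j''(v)=\lim_iG_j''(\lambda^iv)$ would not depend on $v_k$. So $G''(\lambda\beta'')\ne\lambda G''(\beta'')$ for some $\beta''$.

By compactness and a finite direct sum, one pair $G'',\beta''$, on a space $E''$, works for all $\lambda$ with $\max\lambda_j=1$ and $\min\lambda_j\le1-\eta_1$. On this set, $\max_j\|G_j''(\lambda\beta'')-\lambda_jG_j''(\beta'')\|$ exceeds some $\eta_0\in(0,\eta_1)$. Add $G''$ as a summand, and put $\beta=(\beta',\beta'')$ and $\tau=G''(\beta'')$. Homogeneity gives (L2) and (L3).

**Step 5 (sending a sum to all nodes).** *There are $G_2\in\mathcal G$ acting on a space $E_2$ and $M_2\in\mathcal M(G_2)$ with the following property. One can choose linear mappings $\Lambda_j$ on $E_2$ and vectors $e_j,f_j\in E_2$, with $\Lambda_j$ and $e_j$ arbitrarily small, such that:*

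(B1) *if $s\in\mathbb R^m$ and $y=M_2(\Lambda y+se)$, then $\langle y_j,f_j\rangle=\sum_ks_k$ for every $j$;*

(B2) *the mappings $I-M'\Lambda'$ have uniformly bounded inverses for $M'\in\mathcal M(G_2)$ and $\Lambda_j'\in\operatorname{conv}\{0,\Lambda_1,\dots,\Lambda_m\}$.*

For each ordered pair of nodes, fix a walk $i_0\to\dots\to i_l$ joining them, with $l\ge1$. For its $r$th arrow, choose a member of $\mathcal G$ on a separate space, a piece $M$, and vectors $e^r,f^r$ with $\langle M_{i_ri_{r-1}}e^r,f^r\rangle=1$. Let $G_2$ and $M_2$ be the direct sums over all arrows of all walks.

Fix a small $\eta>0$. Each walk contributes the term $\eta e^1$ to $e_{i_0}$, the terms $\eta\langle\cdot,f^r\rangle e^{r+1}$ to $\Lambda_{i_r}$ for $1\le r<l$, and the term $\eta^{-l}f^l$ to $f_{i_l}$. In (B1), induction gives $\langle y_{i_r},f^r\rangle=\eta^rs_{i_0}$, which proves the assertion. Each $M'$ preserves the summands, and each $\Lambda'$ moves them forward along the walks. Thus $M'\Lambda'$ is nilpotent, and compactness gives (B2).

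**Step 6 (bounded terms may depend on the node).** *Let $G\in\mathcal G$ and a shared $N$ act on $X$, and let $c\in X^m$. Let $d_j:X\to[0,1]$ and $h_j:X\times\mathbb R\to X$ be bounded and Lipschitz. Suppose that*

$$x=G(v),\qquad v_j=N_jx_j+c_j+\varsigma h_j(x_j,\delta),\qquad\delta=\sum_kd_k(x_k)\tag{3.4}$$

*has no solution for any $\varsigma\in(0,1)$. Then some instance of (3.1) has no solution.*

Apply Step 4 to $G_2,M_2$, obtaining $G'$ on $Z=E_2\oplus E'\oplus E''$. Let $P$ be the projection onto a large ball about $0$ in $E_2$, and let $\lambda$ be a large constant. Define bounded mappings on $X\oplus Z$ by

$$D_j(x,y,z',z)=\big(c_j+\varsigma h_j(x,\langle y,f_j\rangle),\ \Lambda_jPy+d_j(x)e_j,\ \lambda\beta_j\big).$$

Their Lipschitz constants are arbitrarily small if we first take $\Lambda_j,e_j$ small and then $\varsigma$ small. These choices do not depend on $P$ or $\lambda$.

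By (N1), there are bounded Lipschitz functions $\varphi_k$ on $H^*$ that equal $1$ at $u_k^*$ and vanish at $0$ and at the other $u_j^*$ with $j\sim k$. On $X\oplus Z\oplus H^*$, with last coordinate $s$, the mappings

$$(N_j\oplus0\oplus0)+\sum_{k\sim j}\varphi_k(s/S)\,(D_k,0)$$

form a shared tuple when $S$ is large, by Lemma 2.2(b).

Consider (3.1) for this tuple, the mapping $G\oplus G'\oplus G^*$ and the constant $(0,0,Sv^*)$. Any solution has last component $Su^*$, so node $j$ uses exactly $D_j$. By (L1) and (B2), $y$ is bounded independently of $P$ and $\lambda$. For a large ball and large $\lambda$, (L2) and (L3) therefore give $y=M_2(\Lambda y+d(x)e)$. By (B1), $\langle y_j,f_j\rangle=\delta$. Thus $x$ solves (3.4), a contradiction.

**Step 7 (a first resonance).** Put $\mathcal D_j=\operatorname{conv}(\{0\}\cup\{L_k^*:k\sim j\})$. By (3.3), $u^*=M'L^*u^*$ for some $M'\in\mathcal M(G^*)$. By compactness, there is a least $s\in(0,1]$ for which $I-M_1L$ is singular with some $M_1\in\mathcal M(G^*)$ and $L_j\in s\mathcal D_j$. Fix such $M_1,L$, and choose a tuple $\kappa$ outside the range of the singular mapping $I-LM_1$. Minimality gives the following.

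(R) If $M'\in\mathcal M(G^*)$, $0\le\theta<1$ and $L_j'\in\theta\operatorname{conv}(\{0\}\cup\{L_k:k\sim j\})$, then $I-M'L'$ is invertible.

**Step 8 (an unsolvable system).** We construct an instance of (3.4). The amplifier lets the shared operator distinguish its occurrences at every scale, and $\delta$ measures whether it does so correctly.

We choose the objects in the following order.

1. Choose $\Lambda_j,e_j$ in Step 5 so small that perturbations of their size cost less than $\mu/4$ of margin.
2. Apply Step 4 to $G^*\oplus G_2$ and $M_1\oplus M_2$ on $E=H^*\oplus E_2$. This gives $G',\beta,\tau,\eta_0$.
3. Take $\varepsilon$ from Lemma 2.3, for margin $\mu/2$ and the $\rho$ of Step 3, valid for all symbols.
4. Take $\varepsilon_1>0$ small and then $K$ large, as specified below.
5. Apply Step 3 with this $K$ and with $\eta$ sufficiently small.

Let $G=G^a\oplus G'$. It acts on $X=E_a\oplus H^*\oplus E_2\oplus E'\oplus E''$. Write points of $X$ as $x=(a,\hat x)$ with $\hat x=(w,y,z',z)$. Put $\lambda_k(a)=\varepsilon_1\|a\|/\|u_k^*\|$ and

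$$Q_kx=\Big(N_k^aa+\sigma_k\big(1+|\langle y,f_k\rangle|\big)-\sigma_k(1),\ \ L_kw,\ \ \Lambda_ky+\|w\|e_k,\ \ \lambda_k(a)\beta_k\Big).$$

Then $Q_k0=0$, and $Q_k$ has margin $\mu/2$ for small $\varepsilon_1$ and $\eta$. On $\Gamma_k=\{(a_k(R),0):R\ge1\}$, it differs from $N_k^a\oplus0$ by at most $\varepsilon\|a\|$, again for small $\varepsilon_1$. Applying Lemma 2.3 to each symbol gives a shared tuple

$$N_j=\Big(1-\sum_{k\sim j}\chi_k\Big)(N_j^a\oplus0)+\sum_{k\sim j}\chi_kQ_k.$$

Let $W_jx=\sum_{k\sim j}\chi_k(x)L_kw$ be the $H^*$-component of $N_jx$, and let $\bar\delta$ be the projection of $\delta$ onto $[0,1]$. Set

$$c_j=(\sigma_j(1),0),\qquad h_j(x,\delta)=(1-\bar\delta)\kappa_j-\bar\delta\,\frac{W_jx}{1+\|x\|}\in H^*\subset X.$$

Since $W_j$ is Lipschitz and vanishes at $0$, $h_j$ is bounded and Lipschitz.

Consider any solution of (3.4), for any choice of the $d_j$, and put $R=1+\sum_j\|w_j\|$. The $E$-component of $v_j$ has norm at most $C_0(1+\|w_j\|+\|y_j\|)$. By (L1), (B2) and the Lipschitz continuity of $G'$, we also have

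$$\|w_j\|+\|y_j\|\le C_0R,\qquad\|\hat x_j\|\le C_0\big(R+\varepsilon_1\max_k\|a_k\|\big).\tag{3.5}$$

Here $C_0$ is fixed once choices 1 and 2 have been made. Define

$$\Omega_j=\bigcup_{R\ge1}\Big\{x:\ a=a_j(R),\ \ \|w\|+\|y\|\le C_0R,\ \ \|\hat x\|\le\tfrac\varepsilon2\|a\|,\ \ z=\lambda_j(a)\tau_j\Big\},$$

and let $d_j=\min\{1,\operatorname{dist}(\cdot,\Omega_j)\}$. We prove three assertions about a solution of (3.4).

(a) *If $a=a(R)$, then $\delta=0$.* By (3.5) and (A2), $\|\hat x_j\|\le\varepsilon\|a_j\|/2$, provided $\varepsilon_1$ is small and $K$ is large. Hence $\chi_j(x_j)=1$ and $N_jx_j=Q_jx_j$. All the numbers $\lambda_j(a_j)$ equal $\varepsilon_1\ell(R)$, so (L2) gives $z_j=\lambda_j(a_j)\tau_j$. Thus $x_j\in\Omega_j$ for every $j$.

(b) *The case $\delta\ge1$ is impossible.* In this case the $H^*$-component of $v_j$ is

$$\Big(1-\frac{\varsigma}{1+\|x_j\|}\Big)\sum_{k\sim j}\chi_k(x_j)L_kw_j.$$

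By (L1) and (R), $w=0$. By (L1) and (B2), $y=0$. The amplifier equation is then $a=G^a(N^aa+\sigma(1))$, so $a=a(1)$. Since $R=1$, assertion (a) gives $\delta=0$, a contradiction.

(c) *The case $\delta<1$ is impossible.* Each $x_j$ is then within distance $1$ of a point of $\Omega_j$, with some parameter $R_j\ge1$. Therefore

$$\operatorname{dist}(x_j,\Gamma_j)\le1+\tfrac\varepsilon2\|a_j(R_j)\|,\qquad\|a_j\|\ge\|a_j(R_j)\|-1,$$

$$\|w_j\|+\|y_j\|\le C_0R_j+2,\qquad\|z_j-\lambda_j(a_j)\tau_j\|\le1+\varepsilon_1\|\tau_j\|/\|u_j^*\|.$$

Recall that $\|a_j(R_j)\|\ge KR_j\|u_j^*\|$. For $K$ large, independently of the $R_j$, these bounds give $\chi_j(x_j)=1$ and both hypotheses of (L3).

It follows that $y=M_2\big(\Lambda y+(\|w_j\|e_j)_j\big)$, so $\langle y_j,f_j\rangle=R-1$ by (B1). The amplifier equation becomes $a=G^a(N^aa+\sigma(R))$, and hence $a=a(R)$. By (a), $\delta=0$.

The $H^*$-component $v'$ of $v$ now satisfies $v'=Lw+\varsigma\kappa$, while (L3) gives $w=M_1v'$. Thus $(I-LM_1)v'=\varsigma\kappa$, contrary to the choice of $\kappa$.

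So (3.4) has no solution. By Steps 6 and 2, statement (ii) fails. This completes the proof. □

*Example 3.3.* Let $r>0$ and $\operatorname{Lip}T<1$, and consider

$$x-r\big(\tfrac12T(2x)-Tx\big)=b.\tag{3.6}$$

The contraction principle applies for $r\le1/2$. If $T0=0$ and $x\neq0$, then

$$\|\tfrac12T(2x)-Tx\|\le\tfrac12\|T(2x)-Tx\|+\tfrac12\|Tx\|<\|x\|.$$

For $r>1$, the values $T(0)=T(2)=0$ and $T(1)=-1/r$ give a nonzero homogeneous solution. By Theorem 3.2, (3.6) is solvable for all data exactly when $r\le1$.

For affine $T$, however, (3.6) is solvable for every $r$. It is also solvable for $r\le3/2$ whenever $T=\nabla f$, and in particular on the real line. Indeed, its solutions are the critical points of

$$\tfrac12\|x\|^2-r\big(\tfrac14f(2x)-f(x)\big)-\langle b,x\rangle.$$

This function is coercive by Taylor's formula, since $\int_0^2|\tfrac14(2-s)-(1-s)_+|\,ds=\tfrac13$. So the theorem fails if the data are restricted to affine mappings, to gradients, or to dimension one.

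Theorem 3.2 has the following consequences.

**Corollary 3.4.** *If there are no set symbols and each class contains a multiple of the identity, then* (i) *and* (iii) *are equivalent without assuming* (H).

*Proof.* If (H) fails, then $F_0$ is a singular linear mapping, and both statements fail. □

For the next result, suppose that each class has the form $\operatorname{Lip}(T-\alpha I)<\varrho$, where $\alpha$ and $\varrho>0$ depend on the symbol. For $0<\theta<1$, consider the following quadratic forms on $W=\{(x,y)\in\mathbb R^{2n}:Ax+By=0\}$, with $x_0=y_0=0$:

- for each operator symbol, the forms $\theta^2\varrho^2(x_j-x_k)^2-(y_j-y_k-\alpha(x_j-x_k))^2$, where $j,k$ range over its indices and $0$;
- for each set symbol, the forms $(y_j-x_j)y_k$ and $(x_j-y_j)y_j$, where $j,k$ range over its indices.

**Corollary 3.5.** *For such classes, under* (H), *statement* (i) *holds if and only if, for every $\theta\in(0,1)$, some nonnegative combination of these forms is negative definite on $W$. Among systems of this kind with rational coefficients,* (i) *is decidable.*

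*Proof.* We use the Gram matrix method, as in [14]. Read the forms on vectors, replacing products by inner products. They are all nonnegative exactly when $y_j=\Theta_jx_j$ for some homogeneous data with $\operatorname{Lip}(T-\alpha I)\le\theta\varrho$. For operators, this follows from Kirszbraun's theorem [16], which extends mappings between Euclidean spaces without increasing their Lipschitz constant. For sets, take the cone generated by the $y_k$ and use (2.1).

After normalization, a nonzero homogeneous solution thus corresponds to a positive semidefinite matrix on $W$, of trace one, whose pairing with every form is nonnegative. By the minimax theorem, no such matrix exists exactly when some convex combination of the forms is negative definite. Now apply Theorem 3.2. The resulting condition is a first-order sentence over the real field, so it is decidable by Tarski's theorem [17]. □

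For the system of [6], no added constants are needed.

**Corollary 3.6.** *Let the $g_i$ and $T_i$ range independently over classes for which (2.5) can be satisfied. Then (2.4) has a solution for all data in all Euclidean spaces if and only if its only solution is zero whenever $C$ is a cone and all operators vanish at $0$.*

*Proof.* Sufficiency follows from Theorem 3.2. If the condition fails, the theorem gives data for which (2.4) becomes unsolvable after a constant is added to each occurrence of each operator. The constant for $T_i$ can be absorbed into $T_i$.

To absorb the others, pass to $H\oplus\mathbb R$ and $C\times\mathbb R$. On the new coordinate, let $g_i$ act as $s_iI$ and $T_i$ as $t_iI$ plus a constant. Choose these constants so that the solution in that coordinate, unique by (2.5), is $(S,2S,\dots,kS)$. Add to $g_i$ an $H$-valued function of the new coordinate that takes the two required values at the two relevant points. Its Lipschitz constant can be $O(1/S)$. For large $S$ the data are admissible, and (2.4) has no solution. □

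The constants $p_i$ and $\Phi_{T_i}(r_i)$ in [6] bound the Lipschitz constants of $I-g_i$ and $I-r_iT_i$. When they equal $p$ and $q$, the contraction condition obtained there is $q<1-2p$. We now determine the exact range for existence.

**Corollary 3.7.** *Let $k=3$ and $0<p,q<1$. System (2.4) is solvable in every Euclidean space, for every $C$ and all mappings with $\operatorname{Lip}(I-g_i)<p$ and $\operatorname{Lip}(I-r_iT_i)<q$, if and only if $q\le q^*(p)$, where*

$$q^*(p)=\min\Big\{\sqrt{1-(\operatorname{Im}a)^2}-\operatorname{Re}(a-a'):\ a,a'\in\mathbb C,\ \ |a|,|a'|\le p,\ \ |a-a'|\le\sqrt3\,p\Big\}.$$

*Moreover, $q^*(p)>1-2p$, and $q^*(p)=1-\sqrt3\,p+O(p^2)$.*

*Proof.* Condition (2.5) holds with $s_i=1$ and $t_i=1/r_i$. We may absorb $r_i$ into $T_i$.

Suppose that there is a nonzero homogeneous solution. After taking the direct sum of its three cyclic shifts and rescaling, we have $\|x_1\|=\|x_2\|=1$ and $\|x_1-x_2\|\le\sqrt3$. Put $w=g_1x_1\ne0$, $e=w/\|w\|$, $a=x_1-w$ and $a'=x_2-g_1x_2$. Since $C$ is a cone,

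$$\|w\|=\langle e,(I-T_1)x_2-a'\rangle<q-\langle e,a'\rangle.$$

Identify a plane containing $e$ and $a$ with $\mathbb C$ so that $e=1$, and project $a'$ onto it. The pair $a,a'$ is feasible in the minimum. Since $\|x_1-w\|<1$, we have $\operatorname{Re}x_1>0$, so $\|w\|=\sqrt{1-(\operatorname{Im}a)^2}-\operatorname{Re}a$. Hence $q>q^*(p)$.

Conversely, let $q>q^*(p)$. Shrinking a minimizing pair toward $0$ gives a strictly feasible pair whose objective value $s$ lies in $[0,q)$. Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$. In $\mathbb C^2$, take $C=\mathbb R^2$ and $x_j=\big(\sqrt{1-(\operatorname{Im}a)^2}+\mathrm i\operatorname{Im}a\big)\omega_j$. Prescribe

$$(I-g_j)x_j=a\omega_j,\qquad(I-g_j)x_{j+1}=a'\omega_j,\qquad(I-T_j)x_{j+1}=s\omega_j,$$

and the value $0$ at $0$. Kirszbraun's theorem extends these values to admissible mappings, and (2.4) holds. Corollary 3.6 now gives the equivalence.

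Finally, $\sqrt{1-(\operatorname{Im}a)^2}-\operatorname{Re}a\ge1-p$ and $\operatorname{Re}a'\ge-p$. Equality in both would require the infeasible pair $a=p$, $a'=-p$, so $q^*(p)>1-2p$. The expansion follows from $\sqrt{1-p^2}-\sqrt3\,p\le q^*(p)\le1-\sqrt3\,p$. □

*Remark 3.8.* Hypothesis (H) cannot simply be omitted when projections occur. For a cone $C$, we have $\|2P_Cx-x\|=\|x\|$, so the equation $2P_Cx-x=b$ satisfies (iii). Yet it has no solution for $C=[0,\infty)$ and $b<0$.

*Remark 3.9.* For classes with nonstrict constants, Step 1 still shows that (iii), taken over the closed classes, is sufficient. Statement (iii) over the strict classes is necessary. The boundary cases between these two conditions are not settled here.
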